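\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Private Communication against Bounded Memory Is Possible\protect\\ Unless the Channel Is Anti-degradable or Conjugate Anti-degradable}
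\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An anti-degradable channel offers no privacy, because the eavesdropper can reproduce the receiver's system and run his decoder. We show that, when her memory is bounded, this is the only obstruction up to complex conjugation. Suppose that a finite-dimensional channel is neither anti-degradable nor conjugate anti-degradable. Then, even if its private capacity is zero, $s^{O(1)}$ uses carry $\log s$ private bits to a receiver with $O(\log s)$ qubits of memory. Privacy holds against every eavesdropper whose total memory, classical and quantum, is limited to $s$ qubits at one prescribed instant. No shared key, feedback or computational assumption is needed. Under the same memory bound, and given an authenticated public link, the same condition characterizes one-way key distribution against arbitrary attacks on the channel. If the eavesdropper never has more than $\kappa>1$ times the receiver's memory, the private rate is at least $\cC/(3\kappa+2)$, where $\cC$ is the classical capacity, and it is $\Theta(1/\kappa)$ when the ordinary private capacity vanishes. For the two excluded classes, an eavesdropper with slightly more memory than the receiver keeps the number of private bits bounded whenever the error and privacy satisfy $\epsilon^2+\delta^2<1$.
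\end{abstract}

\maketitle

\section{Introduction}

The private capacity of a quantum channel measures how fast Alice can send Bob classical messages that stay hidden from Eve, who holds the environment \cite{Devetak,CWY}. Its most basic question is for which channels anything can be hidden at all.

Anti-degradable channels are the standard negative example. Following the pretty strong converse of Morgan and Winter \cite{MW}, Khanian and Hirche \cite{KH} proved a converse for them that does not depend on the number of channel uses. A code with error $\sin\alpha$ and privacy $\sin\beta$, where $\alpha+\beta<\frac{\pi}{2}$, carries at most $2\log\frac{1}{\cos(\alpha+\beta)}$ bits in total. Exponential strong converses have since been proved for degradable and anti-degradable channels \cite{Kondra,Wilde}, and then for all finite-dimensional channels \cite{BT,CHT}.

It is also known by now that anti-degradability is not the only cause of zero private capacity. Zhu and Wang gave an example in which Eve can reproduce only the complex conjugate of Bob's state \cite{ZW2}, and another in which she can reproduce neither the state nor its conjugate \cite{ZW1}; see also \cite{Hirche}. There is, however, a difference between these converses. Behind the bound of \cite{KH} stands a cheap attack. Eve converts each system as it arrives and runs Bob's decoder, so she needs no more memory than he does. A converse that compares information quantities says nothing about what the attack costs. We therefore ask which channels remain useless for private communication when Eve's memory is large but finite.

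The closest earlier work is by Ishai, Korb, Lou and Sahai \cite{IKLS}. For classical channels they showed that a polynomial-time Eve can be defeated, beyond the Csisz\'ar--K\"orner condition \cite{CK}, exactly when Bob's channel is not a degraded version of hers. Their construction assumes a strong form of program obfuscation. Memory bounds, by contrast, can give unconditional security. In Maurer's bounded storage model \cite{Maurer} this is achieved either from a short shared key \cite{Vadhan} or with messages in both directions \cite{CM,DQW}. Neither is available here.

In this paper, we answer the question for every finite-dimensional channel. Call a channel \emph{simulable} if it is anti-degradable or conjugate anti-degradable, which is a matter of two semidefinite programs. For simulable channels the bound of \cite{KH} holds against an Eve with barely more memory than Bob. For every other channel, private communication is possible against an Eve with exponentially more memory than Bob. Given an authenticated one-way public link, a secret key can then be distributed even if this Eve controls the channel. Finally, if Eve has $\kappa>1$ times Bob's memory, the resulting capacity $\cP_\kappa$ of a non-simulable channel satisfies
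\begin{align}\label{eq:intro}
\max\Big\{\cP,\ \frac{\cC}{3\kappa+2}\Big\}\ \le\ \cP_\kappa\ \le\ \cP+\frac{2\log|E|}{\kappa},
\end{align}
where $\cP$ and $\cC$ are the ordinary private and classical capacities and $E$ is the environment. All memory bounds count classical as well as quantum storage.

The lower bound does not deteriorate as the channel approaches anti-degradability. For the qubit depolarizing channel with error probability $p$ it gives $\cP_\kappa>0.349/(3\kappa+2)$ for every $p<\frac14$, whereas $\cP_\kappa=0$ at $p=\frac14$. For the qutrit channel of \cite{ZW1}, which has $\cP=0$, it gives $\cP_\kappa=\Theta(1/\kappa)$.

The proof has two ingredients. The first is a test that Bob's state passes and that Eve cannot pass, a many-copy relative of the games in \cite{BDS}. The second lets Bob apply this test without revealing it. Alice splits a secret rotation into two random factors, in the spirit of Kilian's randomization \cite{Kilian}, and streams them one after the other. Our main technical result is that keeping $s$ qubits between the two streams is worth no more than a proportional number of black-box queries to the rotation. Bounded memory has been used to hide classical programs in \cite{GZ,BS}. Here the hidden operation acts on a quantum state, and Eve holds quantum side information about it.

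\bigskip
Section~\ref{Sec:Prelim} collects notation and known results, and Section~\ref{Sec:Def} defines the codes. The converse is in Section~\ref{Sec:Converse} and the two ingredients are in Section~\ref{Sec:Lemmas}. Sections~\ref{Sec:Private}, \ref{Sec:Key} and~\ref{Sec:Rate} treat private communication, key distribution and the capacity, respectively. Section~\ref{Sec:Discussion} concludes.

\section{Notation and Preliminaries}\label{Sec:Prelim}

All quantum systems are finite dimensional, $|A|$ is the dimension of $A$, and $\log$ is to base 2. Channels are completely positive (CP) and trace preserving. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms, and $\sT$ for transposition in fixed product bases. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance is $P=\sqrt{1-F^2}$. Both $P$ and the angle $\arccos F$ are metrics that contract under channels.

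Bob's channel is $\cN:A'\to B$ and Eve's is $\cM:A'\to E$, with $|E|\ge2$. The main case is the complementary channel $\cM=\cN_c$, but only Section~\ref{Sec:Key} requires it. The ordinary private capacity is \cite{Devetak,CWY}
\begin{align}\label{eq:P}
\cP=\sup_{w\ge1}\frac1w\sup\big[I(X:B^w)-I(X:E^w)\big],
\end{align}
where the inner supremum runs over ensembles of states on ${A'}^w$ with label $X$.

The pair $(\cN,\cM)$ is \emph{simulable} if there is a channel $\cA:E\to B$ with
\begin{align}\label{eq:sim}
\cA\circ\cM=\cN\qquad\text{or}\qquad\cA\circ\cM=\sT\circ\cN .
\end{align}
For $\cM=\cN_c$ these are anti-degradability and conjugate anti-degradability \cite{BDHM}. The second does not imply the first \cite{ZW2}. It does imply that $\sT\circ\cN$ is CP, that is, that $\cN$ is PPT. So a channel that is not PPT is simulable only if it is anti-degradable. A constant channel is simulable, and hence every non-simulable pair has classical capacity $\cC=\cC(\cN)>0$.

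We use three known results.

\begin{lemma}[Semidefinite duality \cite{KRS}]\label{lem:dual}
Let $\eta_a$ be states and $T_a\ge0$ operators, indexed by a finite random variable $a$. If $\EE_a\Tr[T_a\Lambda(\eta_a)]\le v$ for every channel $\Lambda$, then $\EE_a[\eta_a^\sT\ox T_a]\le v\,\zeta^\sT\ox\1$ for some state $\zeta$.
\end{lemma}

Conversely, pairing such an operator inequality with the Choi matrix of any CP map $\Gamma$ gives $\EE_a\Tr[T_a\Gamma(\eta_a)]\le v\Tr\Gamma(\zeta)$.

\begin{lemma}[Classical coding \cite{Holevo,SW,Hayashi}]\label{lem:code}
For every $R_0<\cC$ and all large $w$, there is a code for $\cN^{\ox w}$ that carries at least $R_0w$ bits with maximal error probability $2^{-\Omega(w)}$.
\end{lemma}

Bob can decode such a block with $O(w)$ qubits of memory, simply by storing it.

\begin{lemma}[Gaussian Poincar\'e inequality \cite{BGL}]\label{lem:poincare}
Let $f$ be a smooth Hilbert-space-valued function of a standard Gaussian vector, with bounded gradient. Let $\bar f$ be its average over the component in a given subspace. Then $\EE\|f-\bar f\|^2\le\EE\sum_v\|\partial_vf\|^2$, where $v$ runs over an orthonormal basis of that subspace.
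\end{lemma}

\section{Capacity Definitions}\label{Sec:Def}

In this section, we add memory bounds to the private codes of \cite{KH} and define the corresponding key distribution task.

\bigskip
\noindent\textbf{The streaming private code:}
In an $(n,L,b)$ code, Alice encodes a uniform $L$-bit message $X'$ into an arbitrary state on ${A'}^n$. Bob has a memory $B_0$ of $b$ qubits, initially in a fixed state. At time $i$ he applies a channel $\cD_i:B_0B_i\to B_0X_i$, where $X_i$ is a classical output of prescribed length, possibly zero. His estimate is the $L$-bit string $X=X_1\cdots X_n$, and he cannot read back what he has output. An \emph{$s$-qubit eavesdropper} has a memory $S$ of $s$ qubits and applies an arbitrary channel $SE_i\to S$ at time $i$.

Let $\xi$ be the final state and let $\rho^{XX'}=2^{-L}\sum_m\proj m\ox\proj m$. The code has \emph{error} $\epsilon$ and \emph{privacy} $\delta$ against $s$ qubits if
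\begin{align}
P(\xi^{XX'},\rho^{XX'})\le\epsilon,\qquad P(\xi^{SX'},\omega^S\ox\rho^{X'})\le\delta,
\end{align}
the latter for every $s$-qubit eavesdropper and some state $\omega$ depending on her. The error is at least the square root of the average error probability and at most that of the maximal one.

A \emph{checkpoint eavesdropper} is more powerful. She is restricted only at one time $n_1$, specified by the code. She maps $E_1\cdots E_{n_1}$ jointly to $s$ qubits, and keeps these together with all later outputs.

For $\kappa>1$, the capacity $\cP_\kappa$ is the supremum of $\liminf_nL_n/n$ over sequences of $(n,L_n,b_n)$ codes with $b_n\to\infty$ and $b_n/n\to0$, whose error and whose privacy against $\lfloor\kappa b_n\rfloor$ qubits tend to zero.

\bigskip
\noindent\textbf{The one-way key distribution code:}
Alice draws a uniform $L$-bit key $X'$, where $L\ge1$. She sends ${A'}^k$ over a quantum link, followed by two bit strings over an authenticated public link that delivers each bit as it is sent. Bob processes these in order with $b$ qubits of memory. At the end he either aborts or accepts and outputs $X$. The code has \emph{failure probability} $\epsilon$ if he accepts with $X=X'$ with probability at least $1-\epsilon$ when the quantum link is $\cN^{\ox k}$.

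In an \emph{$s$-qubit attack}, Eve is given ${A'}^k$ and the first string. She applies any channel with outputs $B^k$, which goes to Bob, and $S$, which has $s$ qubits. Then she is given the second string. The code has \emph{security} $\delta$ if, for every such attack,
\begin{align}
\|\xi_{\rm acc}-\rho^{XX'}\ox\omega\|_1\le\delta
\end{align}
for some sub-normalized $\omega$. Here $\xi_{\rm acc}$ is the sub-normalized state of $X$, $X'$ and all that Eve holds, in the event that Bob accepts.

\section{Strong Converse for Simulable Channels}\label{Sec:Converse}

In this section, we check that the bound of \cite{KH} survives the restriction on Eve. This is the easy direction.

\begin{theorem}\label{thm:converse}
Let $(\cN,\cM)$ be simulable and $s>b$. If an $(n,L,b)$ code has error $\epsilon$ and privacy $\delta$ against $s$ qubits, with $\epsilon^2+\delta^2<1$, then
\begin{align*}
\min\{L,\,s-b\}\le2\log\frac1{\cos(\alpha+\beta)},
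\end{align*}
where $\alpha=\sin^{-1}\epsilon$ and $\beta=\sin^{-1}\delta$. In particular, $\cP_\kappa=0$ for every $\kappa>1$.
\end{theorem}

\begin{proof}
Eve applies $\cA$ to each $E_i$. In the first case of Eq.~(\ref{eq:sim}) she then applies $\cD_i$. In the second case she starts from the conjugate of Bob's initial state and applies $\sT\circ\cD_i\circ\sT$, the channel with conjugated Kraus operators. Her whole computation is then Bob's, or its complex conjugate. So her output has the same joint distribution with $X'$ as his. She keeps its first $t=\min\{L,s-b\}$ bits.

Consider the joint distribution of these bits and the first $t$ bits of $X'$. By data processing, it is within angle $\alpha$ of the perfectly correlated uniform distribution, and within angle $\beta$ of a product of some distribution $\omega$ with the uniform one. These two distributions have fidelity $2^{-t}\sum_m\sqrt{\omega_m}\le2^{-t/2}$. Since $\alpha+\beta<\frac\pi2$, the triangle inequality gives $\cos(\alpha+\beta)\le2^{-t/2}$.
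\end{proof}

\section{A Test and a Storage Bound}\label{Sec:Lemmas}

In this section, we prove the two lemmas on which the codes rest.

\bigskip
\noindent\textbf{The test:}
Fix finitely many states that span the operators on $A'$, and finitely many projectors that span the operators on $B$. Let $\cZ$ be the set of all pairs $a=(\rho_a,Q_a)$ formed from them, and put $q_a=\Tr[Q_a\cN(\rho_a)]$. For a uniformly random $z\in\cZ^k$, let $\rho_z=\bigotimes_i\rho_{z_i}$. The operators
\begin{align}
\Delta_{z,a}=\sum_{i:\,z_i=a}\big(Q_a^{B_i}-q_a\big),\qquad a\in\cZ,
\end{align}
commute. Let $\Theta_z$ project onto their joint eigenspaces with $|\Delta_{z,a}|\le\mu k$ for all $a$, where $\mu>0$ is chosen below. With $\ket{\pm i}=(\ket0\pm i\ket1)/\sqrt2$, the projector
\begin{align}
\Pi_z=\Theta_z\ox\proj{{+i}}+\Theta_z^\sT\ox\proj{{-i}}
\end{align}
on $B^k\ox\CC^2$ is a real matrix. This is the usual real encoding of complex operators \cite{MMG}.

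We treat two settings together. In each, Eve receives a system $E_0$ in a state $\eta_z$, and a test $\Theta^O_z$ is applied to a system $O$ that she hands over.
\begin{itemize}
\item \emph{Passive:} $E_0=E^k$ and $\eta_z=\cM^{\ox k}(\rho_z)$. The system $O$ is trivial and $\Theta_z^O=1$.
\item \emph{Active:} $\cM=\cN_c$, $E_0={A'}^k$ and $\eta_z=\rho_z$. Here $O$ is a copy of $B^k$ and $\Theta^O_z=\Theta_z$.
\end{itemize}
After restricting $E$ to the support of $\cM(\1)$, the mean $\eta=\EE_z\eta_z$ is invertible in both settings.

\begin{lemma}\label{lem:test}
Let $(\cN,\cM)$ be non-simulable. In either setting there are $\mu,c_0>0$ such that, for all large $k$ and with $\lambda=2^{-c_0k}$,
\begin{align}\label{eq:honest}
\EE_z\Tr[\Theta_z\,\cN^{\ox k}(\rho_z)]\ge1-\lambda .
\end{align}
Moreover, there is an operator $\Xi$ on $E_0$ such that, for every CP map $\Gamma:E_0\to O\ox B^k\ox\CC^2$,
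\begin{align}\label{eq:test}
\Tr[(\1-\Xi)\eta(\1-\Xi)^\dagger]\le\lambda,\qquad
\EE_z\Tr\big[(\Theta^O_z\ox\Pi_z)\,\Gamma(\Xi\eta_z\Xi^\dagger)\big]\le\lambda\Tr\Gamma(\eta).
\end{align}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, Bob's state fails the test with probability at most $2|\cZ|e^{-2\mu^2k}$. This gives Eq.~(\ref{eq:honest}) for any $\mu>0$, if $c_0$ is small enough.

Now consider a single position, $k=1$. Let $\tilde Q_a$ stand either for $Q_a$ throughout or for $Q_a^\sT$ throughout. No channel $\Lambda:E_0\to OB$ satisfies
\begin{align}\label{eq:match}
\Tr[\tilde Q_a^B\Lambda(\eta_a)]=q_a\quad\text{and, in the active setting,}\quad\Tr[Q_a^O\Lambda(\eta_a)]=q_a
\end{align}
for all $a$. In the passive setting this would say that $\Lambda\circ\cM$ equals $\cN$ or $\sT\circ\cN$. In the active setting the $O$-marginal of $\Lambda$ would be $\cN$. By uniqueness of the Stinespring dilation, its $B$-marginal would then have the form $\cA\circ\cN_c$, and it would equal $\cN$ or $\sT\circ\cN$.

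The channels form a compact convex set. A separating hyperplane therefore gives $\theta\in(0,\frac12]$ and real numbers $f_a,f'_a$ with $|f_a|+|f_a'|\le1$, such that
\begin{align}
H_a=f_a(\tilde Q_a^B-q_a)+f'_a(Q_a^O-q_a)\qquad\text{satisfies}\qquad\EE_a\Tr[H_a\Lambda(\eta_a)]\le-2\theta
\end{align}
for every channel $\Lambda$. In the passive setting the second term is absent. As $\|H_a\|\le1$, we have $e^{\theta H_a}\le\1+\theta H_a+\theta^2\1$. So Lemma~\ref{lem:dual} gives a state $\zeta_1$ with
\begin{align}\label{eq:single}
\EE_a[\eta_a^\sT\ox e^{\theta H_a}]\le(1-\theta^2)\,\zeta_1^\sT\ox\1 .
\end{align}
Both sides are positive, so the inequality persists under tensor powers.

Return to $k$ positions, and let $\tilde\Theta_z$ be $\Theta_z$ or $\Theta_z^\sT$ according to the choice of $\tilde Q_a$. The operator $\sum_iH_{z_i}$ commutes with $\Theta^O_z\ox\tilde\Theta_z$ and is at least $-|\cZ|\mu k$ on its range. Hence $\Theta_z^O\ox\tilde\Theta_z\le e^{\theta|\cZ|\mu k}\bigotimes_ie^{\theta H_{z_i}}$. Take $\theta$ to be the smaller of the values obtained for the two choices, and $\mu=\theta/(2|\cZ|)$. Then Eq.~(\ref{eq:single}) gives
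\begin{align}
\EE_z\Tr[(\Theta^O_z\ox\tilde\Theta_z)\Gamma(\eta_z)]\le e^{-\theta^2k/2}\Tr\Gamma(\zeta_1^{\ox k})
\end{align}
for every CP map $\Gamma:E_0\to OB^k$. We apply the two versions of this bound to the $\ket{{+i}}$ and $\ket{{-i}}$ blocks of a CP map $\Gamma:E_0\to O\ox B^k\ox\CC^2$. With $\zeta$ the mean of the two states $\zeta_1^{\ox k}$, we obtain
\begin{align}\label{eq:zeta}
\EE_z\Tr[(\Theta^O_z\ox\Pi_z)\Gamma(\eta_z)]\le2e^{-\theta^2k/2}\Tr\Gamma(\zeta)\le\lambda^2\Tr\Gamma(\zeta),
\end{align}
if $c_0$ is small enough and $k$ is large.

It remains to replace $\zeta$ by $\eta$. Let $\Omega$ be the spectral projector of $\eta^{-1/2}\zeta\eta^{-1/2}$ for the eigenvalues at most $1/\lambda$, and put $\Xi=\eta^{1/2}\Omega\,\eta^{-1/2}$. Then $\Xi\zeta\Xi^\dagger\le\eta/\lambda$. So Eq.~(\ref{eq:zeta}), applied to the CP map $\Gamma(\Xi\cdot\Xi^\dagger)$, gives the second inequality in Eq.~(\ref{eq:test}). The first follows from
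\begin{align*}
\Tr[(\1-\Xi)\eta(\1-\Xi)^\dagger]=\Tr[\eta(\1-\Omega)]\le\lambda\Tr[\eta\,\eta^{-1/2}\zeta\eta^{-1/2}]=\lambda. \qquad\qedhere
\end{align*}
\end{proof}

\noindent\textbf{The storage bound:}
Let $G$ and $Z$ be independent real $D\times d$ matrices with independent standard Gaussian entries. Let $\Lambda_G:E_0\to S$ be a measurable family of channels, describing what Eve stores after seeing $G$. We call the family \emph{regular} if, for some $\gamma>0$, all the maps $\Lambda_G-\gamma\Tr(\cdot)\1$ are CP. For $0<r<1$, put
\begin{align}
\Lambda^r_G=\EE_Z\,\Lambda_{rG+\sqrt{1-r^2}Z}.
\end{align}
Let $\psi^{RE_0}$ purify an invertible state $\eta$, with $|R|=|E_0|$. Write $\omega(G)=(\id\ox\Lambda_G)(\psi)$, and let $\chi=I(G:RS)$ be the Holevo information of this ensemble.

\begin{lemma}\label{lem:storage}
For a regular family there are isometric extensions $V_G:E_0\to SS'$ of $\Lambda^r_G$, and a CP map $\Gamma:E_0\to S\ox\CC^d$ with
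\begin{align}\label{eq:budget}
\Tr\Gamma(\eta)\le\frac{\chi}{2(1-r^2)},
\end{align}
that have the following property. Let $\Pi$ be a real projector on $\CC^d$, and let $W$ be a real orthogonal matrix with $W(\1-\Pi)=\1-\Pi$. Then, for every projector $\Theta$ on $S$ and every operator $Y$ on $E_0$,
\begin{align}\label{eq:hybrid}
\EE_G\big\|\Theta(V_{GW}-V_G)Y\big\|_2^2\le4\Tr\big[(\Theta\ox\Pi)\,\Gamma(YY^\dagger)\big].
\end{align}
\end{lemma}

\begin{proof}
We first bound a Fisher information, by the de Bruijn argument \cite{BGL}. For $t>0$, let $\omega_t(G)=(\id\ox\Lambda_G^{e^{-t}})(\psi)$. This is the Ornstein--Uhlenbeck evolution of $\omega$. It is smooth in $G$ with bounded derivatives, and by regularity it is bounded below by a positive multiple of $\1$. This justifies the differentiations below.

For $\sigma>0$ with eigenvalues $\sigma_x$, and Hermitian $H$ written in the eigenbasis of $\sigma$, let
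\begin{align}
g(\sigma,H)=\sum_{x,y}|H_{xy}|^2\,\frac{\ln\sigma_x-\ln\sigma_y}{\sigma_x-\sigma_y}=\int_0^\infty\Tr\big[H(\sigma+u)^{-1}H(\sigma+u)^{-1}\big]du .
\end{align}
This function is jointly convex \cite{Lieb}. Write $\partial_{pi}$ for the derivative in the entry $G_{pi}$, and set $\cI(t)=\EE\sum_{p,i}g(\omega_t,\partial_{pi}\omega_t)$. We have $\frac{d}{dt}\omega_t=\sum_{p,i}(\partial_{pi}^2-G_{pi}\partial_{pi})\omega_t$, so Gaussian integration by parts gives
\begin{align}
\frac{d}{dt}\,\EE\Tr[\omega_t\ln\omega_t]=-\EE\sum_{p,i}\Tr[(\partial_{pi}\omega_t)(\partial_{pi}\ln\omega_t)]=-\cI(t).
\end{align}
By convexity, $\EE\Tr[\omega_t\ln\omega_t]$ lies between $\Tr[\bar\omega\ln\bar\omega]$ and $\EE\Tr[\omega\ln\omega]$, where $\bar\omega=\EE\omega$. Hence $\int_0^t\cI(t')dt'\le\chi\ln2\le\chi$.

For $0<t'<t$, the pair $(\omega_t,e^{t-t'}\partial_{pi}\omega_t)$ is the Ornstein--Uhlenbeck average of $(\omega_{t'},\partial_{pi}\omega_{t'})$ over time $t-t'$. Joint convexity thus gives $\cI(t')\ge e^{2(t-t')}\cI(t)$. Integrating over $t'$ and setting $e^{-t}=r$, we find
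\begin{align}\label{eq:fisher}
\cI(t)\le\frac{2\chi}{e^{2t}-1}\le\frac{2\chi}{1-r^2}.
\end{align}

Next we choose the dilation. Regard $\sqrt{\omega_t(G)}$ as a vector $\ket{\varphi(G)}$ in $RS\ox S'$, where $S'$ is a copy of $RS$. It purifies $\omega_t(G)$. Since $\eta$ is invertible, $\ket{\varphi(G)}=(\1_R\ox V_G)\ket\psi$ for a unique operator $V_G$, which depends linearly on $\ket{\varphi(G)}$. The two vectors have the same marginal on $R$, so $V_G$ is an isometry. It extends $\Lambda_G^r$, because a channel is determined by its action on $\psi$. Define
\begin{align}
\Gamma(Y)=\EE\sum_p\Tr_{S'}[K_pYK_p^\dagger],\qquad K_p=\sum_{i=1}^d(\partial_{pi}V_G)\ox\ket i .
\end{align}
This map is CP, and $\Tr\Gamma(\eta)=\EE\sum_{p,i}\|\partial_{pi}\sqrt{\omega_t}\|_2^2$. The derivative of the square root at $\sigma$ in direction $H$ has entries $H_{xy}/(\sqrt{\sigma_x}+\sqrt{\sigma_y})$. The inequality $\ln u\ge2\frac{u-1}{u+1}$ for $u\ge1$, with $u=\sqrt{\sigma_x/\sigma_y}$, shows that
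\begin{align*}
\frac4{(\sqrt{\sigma_x}+\sqrt{\sigma_y})^2}\le\frac{\ln\sigma_x-\ln\sigma_y}{\sigma_x-\sigma_y}.
\end{align*}
Therefore $\Tr\Gamma(\eta)\le\cI(t)/4$, and Eq.~(\ref{eq:budget}) follows from Eq.~(\ref{eq:fisher}).

Finally, let $f(G)=\Theta V_GY$, and let $\bar f$ be its average over $G\Pi$ with $G(\1-\Pi)$ held fixed. The map $G\mapsto GW$ preserves the Gaussian measure and leaves $G(\1-\Pi)$ unchanged, so $\bar f(GW)=\bar f(G)$. With $v$ running over a real orthonormal basis of the range of $\Pi$, Lemma~\ref{lem:poincare} gives
\begin{align*}
\EE\|f(GW)-f(G)\|_2^2\le4\,\EE\|f-\bar f\|_2^2\le4\,\EE\sum_{p,v}\Big\|\sum_iv_i\,\partial_{pi}f\Big\|_2^2=4\Tr[(\Theta\ox\Pi)\Gamma(YY^\dagger)].\qquad\qedhere
\end{align*}
\end{proof}

\begin{remark*}
Expand $V_G$ in Hermite polynomials of $G$. On the part of degree $q$, the substitution $G\mapsto GW$ acts as $q$ parallel applications of $W$, and $\Tr\Gamma(\eta)$ is the mean degree on the input $\eta$. Since $\chi\le2s$ for $s$ stored qubits, Eq.~(\ref{eq:budget}) bounds the mean number of these queries by $s/(1-r^2)$. We will not need this interpretation.
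\end{remark*}

\section{Private Communication over All Other Channels}\label{Sec:Private}

In this section, we show that Theorem~\ref{thm:converse} covers every case in which privacy is impossible. The parameter $\ell$ below trades Bob's memory against the length of the code. It is needed only in Section~\ref{Sec:Rate}, and one may take $\ell=1$ on a first reading.

\begin{theorem}\label{thm:main}
Let $(\cN,\cM)$ be non-simulable. There are constants $0<c_1\le1\le c_2$ such that, for all large $k$ and all $\ell\ge1$, there is an $(n,k,b)$ code with $n\le\ell\,2^{c_2k}$ and $b\le c_2k\ell$ that has the following properties. Every message is decoded incorrectly with probability at most $2^{-c_1k}$. For every $s$ and every checkpoint eavesdropper with $s$ qubits, her final states $\xi_m$ satisfy
\begin{align}\label{eq:main}
P(\xi_m,\xi_0)^2\le2^{-c_1k}\Big(1+\frac s\ell\Big)
\end{align}
for all messages $m$, where $\xi_0$ does not depend on $m$.

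In particular, for every large $s$ there is a code with $n=s^{O(1)}$, $L\ge\log s$ and $b=O(\log s)$ whose error and privacy against $s$ qubits are at most $1/s$.
\end{theorem}

\begin{proof}
\emph{The code.} Take $\Pi_z$, $\Xi$ and $\lambda$ from Lemma~\ref{lem:test} in the passive setting. Label the messages $1,\dots,2^k$, and let $\Sigma$ be the cyclic shift on a message register with basis $\ket0,\dots,\ket{2^k}$. On $\CC^d=B^k\ox\CC^2\ox\CC^{2^k+1}$ define the real orthogonal matrices
\begin{align}
W_{z,m}=\Pi_z\ox\Sigma^m+(\1-\Pi_z)\ox\1,\qquad m=0,1,\dots,2^k .
\end{align}
They write $m$ into the register if the test is passed. The value $m=0$ is a dummy, with $W_{z,0}=\1$. Set
\begin{align}
D=2^kd(d+1),\qquad1-r^2=\sqrt\lambda,
\end{align}
and identify $\CC^d$ with the first $d$ coordinates of $\CC^D$. For a $D\times d$ matrix $G$ of full rank, let $U(G)=G(G^\sT G)^{-1/2}$. Complete it measurably to a matrix $\hat U(G)\in SO(D)$ whose first $d$ columns are $U(G)$.

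Every matrix in $SO(D)$ is a product of $D(D-1)/2$ rotations in a fixed sequence of coordinate planes. To \emph{stream} the matrix, Alice sends the angles and Bob applies each rotation when its angle arrives. Angles with $O(k)$ bits make the product accurate to $2^{-k}$ in operator norm. The $2^{O(k)}$ bits are sent by Lemma~\ref{lem:code} in blocks of length $O(k)$, so that all of them are decoded correctly except with probability $2^{-k}$. The code has two phases, separated by the checkpoint.
\begin{enumerate}
\item For $j=1,\dots,\ell$, Alice draws a uniform $z^j\in\cZ^k$ and a Gaussian matrix $G_j$, all independently. She sends $\rho_{z^j}$. Bob stores the output, appends $\ket{{+i}}\ket0$, and regards the result as a state in his $j$th register $\CC^D$. Alice then streams $\hat U(G_j)$, which Bob applies to that register.
\item Alice draws a uniform $J\in\{1,\dots,\ell\}$ and sends it in one block of length $O(k+\log\ell)$, with error probability at most $2^{-k}$. Put $z=z^J$, $G=G_J$ and $W=W_{z,m}$. With a fresh Gaussian matrix $Z$, she forms
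\begin{align}
G'=r\,GW^\sT+\sqrt{1-r^2}\,Z
\end{align}
and streams $\hat U(G')^\sT$. Bob applies it to register $J$ and measures the message register. If he finds $0$, or a state outside $\CC^d$, he outputs an arbitrary message.
\end{enumerate}
The code has length at most $\ell\,2^{O(k)}$, and Bob uses $O(k\ell)$ qubits.

\medskip
\emph{Error.} A direct computation gives $\EE\|G^\sT G/D-\1\|_2^2=d(d+1)/D=2^{-k}$. Since $|x-1|\le|x^2-1|$ for $x\ge0$, it follows that $\EE\|U(G)-G/\sqrt D\|\le2^{-k/2}$ and $\EE\|G\|\le2\sqrt D$. The same holds for $G'$ and $Z$, which are also standard Gaussian. Moreover, $G-G'W=(1-r)G-\sqrt{1-r^2}ZW$ and $1-r\le\sqrt{1-r^2}=\lambda^{1/4}$. Hence
\begin{align}\label{eq:bob}
\EE\big\|\hat U(G')^\sT U(G)-W\big\|=\EE\|U(G)-U(G')W\|\le2\cdot2^{-k/2}+4\lambda^{1/4}.
\end{align}
So, up to a mean error $2^{-\Omega(k)}$ in operator norm, Bob applies $W$. If he applied $W$ exactly, he would find $m$ with probability $\EE_z\Tr[\Theta_z\cN^{\ox k}(\rho_z)]\ge1-\lambda$. His error probability is therefore $2^{-\Omega(k)}$.

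\medskip
\emph{Privacy.} Eve's outputs during a stream can be generated from the streamed matrix. So her action in the first phase is a family of channels $E_0^\ell\to S$ indexed by $(G_1,\dots,G_\ell)$. We may assume that it is regular. Indeed, we can replace her memory by the maximally mixed state with a small probability, prove Eq.~(\ref{eq:main}), and let this probability tend to zero.

Let $\Lambda^{(j)}_{G_j}:E_0\to S$ be her channel on the $j$th input, when the other inputs are in the state $\eta$ and the other matrices are averaged over. Let $V^{(j)}$, $\Gamma_j$ and $\chi_j$ be the corresponding objects of Lemma~\ref{lem:storage}. Purify all $\ell$ inputs by $R=R_1\cdots R_\ell$. The matrices $G_j$ are independent of each other and of $R$, so
\begin{align}
\sum_j\chi_j\le\sum_jI(G_j:RS)\le I(G_1\cdots G_\ell:RS)=I(G_1\cdots G_\ell:S|R)\le2s .
\end{align}
By Eq.~(\ref{eq:budget}), $\EE_J\Tr\Gamma_J(\eta)\le s/(\ell\sqrt\lambda)$.

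After the checkpoint we give Eve $J$, $z$ and $G'$. Her final state is obtained from these and $S$ by a channel that does not depend on $m$. For every $m$, the three variables are independent and $G'$ is standard Gaussian. Conditioned on them, $G$ is distributed as $rG'W+\sqrt{1-r^2}Z'$ with $Z'$ standard Gaussian. Hence $S$ is in the state $\Lambda^{(J),r}_{G'W}(\eta_z)$, which is purified by $V^{(J)}_{G'W}\sqrt{\eta_z}$.

We compare this with the dummy $m=0$. Split $\sqrt{\eta_z}=\Xi\sqrt{\eta_z}+(\1-\Xi)\sqrt{\eta_z}$. Keeping the factor $\Theta_z^O$, which equals $1$ here, for later use, we obtain
\begin{align}
\EE\big\|\Theta^O_z\big(V^{(J)}_{G'W}-V^{(J)}_{G'}\big)\sqrt{\eta_z}\big\|_2^2
&\le2\,\EE\big\|\Theta^O_z\big(V^{(J)}_{G'W}-V^{(J)}_{G'}\big)\Xi\sqrt{\eta_z}\big\|_2^2+8\Tr[(\1-\Xi)\eta(\1-\Xi)^\dagger]\nonumber\\
&\le8\,\EE_{J,z}\Tr\big[(\Theta_z^O\ox\Pi_z\ox\1)\,\Gamma_J(\Xi\eta_z\Xi^\dagger)\big]+8\lambda\nonumber\\
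&\le8\lambda\big(1+\EE_J\Tr\Gamma_J(\eta)\big)\ \le\ 8\sqrt\lambda\Big(1+\frac s\ell\Big).\label{eq:leak}
\end{align}
The second line is Eq.~(\ref{eq:hybrid}) with $\Pi=\Pi_z\ox\1$. The third is Eq.~(\ref{eq:test}), applied to $\Gamma_J$ with the untested systems traced out. This is allowed because $\Gamma_J$ does not depend on $z$.

By Uhlmann's theorem and data processing, $1-F(\xi_m,\xi_0)$ is at most half of the left-hand side of Eq.~(\ref{eq:leak}). Since $P^2\le2(1-F)$, Eq.~(\ref{eq:main}) follows for small $c_1$ and large $k$. The last claim is the case $\ell=1$ and $k=\lceil(4/c_1)\log s\rceil$.
\end{proof}

The proof also applies if Eve starts with a memory state that is independent of Alice's fresh randomness, since this state can be absorbed into her channel.

\section{Key Distribution against Arbitrary Attacks}\label{Sec:Key}

In this section, we drop the assumption that Eve merely collects the environment. Anti-degradability is the standard obstruction to one-way key distribution \cite{MCL}. Under a memory bound, it and its conjugate turn out to be the only ones.

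\begin{theorem}\label{thm:key}
If $(\cN,\cN_c)$ is non-simulable, then for every large $s$ there is a one-way key distribution code with $O(\log s)$ uses of the quantum link, $s^{O(1)}$ public bits, $b=O(\log s)$ and $L\ge\log s$, whose failure probability and security against $s$-qubit attacks are at most $1/s$.

If $(\cN,\cN_c)$ is simulable and $s\ge b$, then every code has $2\epsilon+\delta\ge\frac12$.
\end{theorem}

\begin{proof}
We use the code of Theorem~\ref{thm:main} with $\ell=1$, with the test of the active setting, and with a uniform $m$ as the key. The two streams are the two public strings. Bob aborts if he finds $0$ or a state outside $\CC^d$. Without an attack, the failure probability is $2^{-\Omega(k)}$ as before.

An attack is a family of channels $\Lambda_G:{A'}^k\to OS$, where $O$ is the system that Bob receives. Again we may assume that it is regular. Equation~(\ref{eq:bob}) is a bound in operator norm, so it applies however Bob's state depends on $G$. We may therefore let Bob apply $W$ exactly, at a cost $2^{-\Omega(k)}$ in the trace norm of the joint state. He then outputs $m$ if $O$ passes the test $\Theta_z$, and aborts otherwise.

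Give Eve $z$ and $G'$. Conditioned on these, her sub-normalized state upon acceptance is $\Tr_O[\Theta_z^O\Lambda^r_{G'W}(\rho_z)]$. We apply Lemma~\ref{lem:storage} with $OS$ as the stored system, so that $\chi\le2s'$ with $s'=s+k\log|B|$. The state is then purified by $\Theta^O_zV_{G'W}\sqrt{\rho_z}$, and Eq.~(\ref{eq:leak}) holds with $s'$ in place of $s$. Let $\omega$ be Eve's state, including $z$ and $G'$, defined by the same formula with $W=\1$. It does not depend on $m$. For vectors of norm at most one, $\|\proj u-\proj v\|_1\le2\|u-v\|$. Hence
\begin{align}
\|\xi_{\rm acc}-\rho^{XX'}\ox\omega\|_1\le2^{-\Omega(k)}+2\big(8\sqrt\lambda\,(1+s')\big)^{1/2}.
\end{align}
Taking $k$ to be a large multiple of $\log s$ proves the first claim.

For the second, Eve implements the isometric extension of $\cN^{\ox k}$ and copies Bob's computation as in Theorem~\ref{thm:converse}. This needs $b$ qubits. Bob accepts with probability at least $1-\epsilon$, and Eve obtains $X'$ with probability at least $1-\epsilon$. So both happen with probability at least $1-2\epsilon$. In the state $\rho^{XX'}\ox\omega$, this event has weight at most $\frac12$.
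\end{proof}

\section{Bounds on the Capacity}\label{Sec:Rate}

In this section, we prove Eq.~(\ref{eq:intro}). For the lower bound, Theorem~\ref{thm:main} supplies a short key. We expand it by the method of the bounded storage model \cite{Maurer,Vadhan}, using the leftover hashing argument of \cite{TSSR}.

\begin{theorem}\label{thm:rate}
Let $(\cN,\cM)$ be non-simulable and $\kappa>1$. Then
\begin{align*}
\max\Big\{\cP,\ \frac{\cC}{3\kappa+2}\Big\}\ \le\ \cP_\kappa\ \le\ \cP+\frac{2\log|E|}{\kappa}.
\end{align*}
Every rate below $\cC/(3\kappa+2)$ can be achieved with any memory sizes that satisfy $b_n/\log n\to\infty$ and $b_n\le n/(\log n)^{c_3}$, where $c_3$ depends only on the channels.
\end{theorem}

\begin{proof}
Write $b=b_n$ and $s=\lfloor\kappa b\rfloor$.

\medskip
\emph{Upper bound.} Divide the $n$ uses into windows of length $w=\lfloor s/\log|E|\rfloor$, the last possibly shorter. Fix a window. Let $\hat Y$ be the $L'$ bits that Bob outputs during it, and let $Y$ be the corresponding message bits. Bob computes $\hat Y$ from $B^w$ and his memory, so Fano's inequality gives
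\begin{align}
(1-\epsilon^2)L'-1\le I(Y:\hat Y)\le I(Y:B^w)+2b .
\end{align}
One possible eavesdropper stores this window and ignores the rest. Her state together with $Y$ is within trace distance $\delta$ of a product state. Continuity of the conditional entropy of a classical variable \cite{Winter} then gives $I(Y:E^w)\le\delta L'+2$. By Eq.~(\ref{eq:P}), $(1-\epsilon^2-\delta)L'\le w\cP+2b+3$. Summing over the windows,
\begin{align}
(1-\epsilon^2-\delta)L\le n\cP+\lceil n/w\rceil(2b+3).
\end{align}
Dividing by $n$ and taking the limit proves the upper bound.

\medskip
\emph{The rate $\cP$.} Concatenate $j_n$ ordinary private codes of length $\lfloor n/j_n\rfloor$. Let $j_n\to\infty$ so slowly that the total error and privacy still vanish. Bob stores one block at a time, so $b_n=o(n)$.

\medskip
\emph{One round of encryption.} Fix $R_0<\cC$ and let $\tau=\lceil\log n\rceil$. In the rounds below, classical bits are sent by Lemma~\ref{lem:code} at rate $R_0$, in blocks of length $O(\tau)$ with error probability $n^{-2}$.

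A round has a parameter $t$ with $\tau\le t\le b$. Put $u=t+4\tau$ and $v=s+t+3\tau$, so that $v\le n$ for large $n$. The round uses a shared uniform seed $K=(K_1,K_2)\in\mathbb F_{2^u}^2$, of length $2t+8\tau$. For $y\in\{0,1\}^v$, let $h_K(y)$ consist of the first $t$ bits of $K_2\sum_iy_iK_1^{i-1}$. A nonzero polynomial of degree less than $v$ has fewer than $v$ roots. So two distinct strings collide with probability at most $2^{-t}+v2^{-u}$.

Alice sends a uniform $y$ and then, starting with a new block, $t$ message bits added modulo 2 to $h_K(y)$. Since $h_K$ is linear over $\mathbb F_2$, Bob can compute it as $y$ arrives. He needs $3t+O(\tau)$ qubits, including the seed.

Suppose that Eve's memory is independent of $K$ when the round starts. Let $\sigma_y$ be its state after $y$ has been sent, let $\sigma$ be the mean of these states, and put $\tilde\sigma_y=\sigma^{-1/4}\sigma_y\sigma^{-1/4}$, with inverses taken on the support. Let $\Delta_K$ be the joint state of $h_K(y)$ and $S$, minus $2^{-t}\1\ox\sigma$. H\"older's inequality gives $\|\Delta_K\|_1^2\le2^t\|\sigma^{-1/4}\Delta_K\sigma^{-1/4}\|_2^2$, and therefore
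\begin{align}
\EE_K\|\Delta_K\|_1^2&\le2^{t-2v}\sum_{y,y'}\big(\Pr[h_K(y)=h_K(y')]-2^{-t}\big)\Tr[\tilde\sigma_y\tilde\sigma_{y'}]\nonumber\\
&\le2^{t+s-v}+v\,2^{t-u}\ \le\ 2n^{-3}.
\end{align}
For the diagonal terms we used $\sigma_y\le\1$, which gives $\sum_y\Tr\tilde\sigma_y^2\le2^{v+s}$. For the others we used $\Tr[\tilde\sigma_y\tilde\sigma_{y'}]\ge0$ and $\sum_{y,y'}\Tr[\tilde\sigma_y\tilde\sigma_{y'}]=2^{2v}$.

So, at a cost $\sqrt2\,n^{-3/2}$ in trace norm, the ciphertext can be replaced by a fresh uniform string, even jointly with $K$. After this replacement, Eve's memory is independent of the message bits and is again independent of $K$. The seed can thus be reused. There are at most $n$ rounds, so the total cost vanishes.

\medskip
\emph{The seed.} Apply Theorem~\ref{thm:main} with $k=\lceil(6/c_1)\log\tau\rceil$ and $\ell=\lfloor b/(2c_2k)\rfloor$, so that $s/\ell=O(k)$. At most $10\tau$ runs transmit a uniform seed of $10\tau$ bits. Replacing the runs one at a time by dummy runs shows that Eve's memory is within purified distance $O(\sqrt k\,\tau^{-2})$ of being independent of the seed. The error probability is $O(\tau^{-5})$, and Bob needs at most $b/2+O(\tau)$ qubits. This stage takes $O(b\,\tau^{1+6c_2/c_1})$ channel uses, which is $o(n)$ for $c_3=2+6c_2/c_1$.

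We now have a seed for $t=\tau$. Twelve rounds with parameter $t$ suffice to send a fresh seed for parameter $2t$. We double in this way until $b/100<t\le b/50$. At most $100$ further rounds then send a seed for $t_*=\lfloor b/3\rfloor-O(\tau)$, chosen so that a round with parameter $t_*$ fits into $b$ qubits. Meanwhile Bob needs at most $\frac3{50}b+\frac23b+O(\tau)<b$ qubits. All these rounds take $O(b\log n)=o(n)$ channel uses.

\medskip
\emph{The message.} The remaining channel uses are filled with rounds of parameter $t_*$. Each carries $(\frac13-o(1))b$ message bits and transmits $s+2t_*+O(\tau)=(\kappa+\frac23+o(1))b$ bits. The rate therefore tends to $R_0/(3\kappa+2)$, while the error and privacy tend to zero.
\end{proof}

Let us verify the two examples from the introduction. The depolarizing channel $\rho\mapsto(1-p)\rho+\frac p3(X\rho X+Y\rho Y+Z\rho Z)$, with $p\le\frac34$, is anti-degradable exactly for $p\ge\frac14$ \cite{Bruss}. It is not PPT for $p<\frac12$. So it is non-simulable for $p<\frac14$, where basis states give $\cC\ge1-h(\frac{2p}3)>0.349$, with $h$ the binary entropy. Thus $\cP_\kappa$ jumps at $p=\frac14$. By Theorem~\ref{thm:key}, this point is also the exact threshold for one-way key distribution under a memory bound, corresponding to a bit error rate of $\frac16$.

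The qutrit channel $\rho\mapsto\frac12\rho+\frac14(\Tr[\rho]\1-\rho^\sT)$ is neither anti-degradable nor PPT, and it has $\cP=0$ and $|E|=4$ \cite{ZW1}. Hence $\cC/(3\kappa+2)\le\cP_\kappa\le4/\kappa$, with $\cC>0$.

\section{Discussion}\label{Sec:Discussion}

We have shown that, under a memory bound, a finite-dimensional channel is useless for private communication exactly when Eve can reproduce Bob's output or its complex conjugate. Every other channel with zero private capacity owes this to Eve's unlimited memory. Conjugation has to appear because Alice describes Bob's operations classically, so Eve is free to carry out their conjugates.

Several questions remain. We have determined $\cP_\kappa$ only up to a constant factor when $\cP=0$. The degree of the polynomial in Theorem~\ref{thm:main} grows as the channel approaches the simulable set, and we have made no attempt to optimize it. Bob's memory is small but must be noiseless. Finally, our bound on Eve includes her classical storage. It would be very interesting to know which channels allow private communication when, as in \cite{DFSS}, only her quantum storage is limited.

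\begin{thebibliography}{99}
\bibitem{Devetak} I. Devetak, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).
\bibitem{CWY} N. Cai, A. Winter and R. W. Yeung, Probl. Inf. Transm. \textbf{40}, 318 (2004).
\bibitem{MW} C. Morgan and A. Winter, IEEE Trans. Inf. Theory \textbf{60}, 317 (2014).
\bibitem{KH} Z. Baghali Khanian and C. Hirche, ``On strong converse bounds for the private and quantum capacities of anti-degradable channels,'' arXiv:2507.15661 (2025).
\bibitem{Kondra} T. V. Kondra, R. Brinster, H. Kampermann, D. Bru{\ss} and N. Wyderka, arXiv:2608.01308 (2026).
\bibitem{Wilde} M. M. Wilde, arXiv:2609.32515 (2026).
\bibitem{BT} S. Beigi and M. Tomamichel, arXiv:2609.11771 (2026).
\bibitem{CHT} H.-C. Cheng, C. Hirche and M. Tomamichel, arXiv:2609.38144 (2026).
\bibitem{ZW2} C. Zhu and X. Wang, ``Private communication via zero-private-capacity quantum channels,'' arXiv:2609.10520 (2026).
\bibitem{ZW1} C. Zhu and X. Wang, ``Quantum incapacity from observable shadows,'' arXiv:2607.24693 (2026).
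\bibitem{Hirche} C. Hirche, ``Quantum estimation, channel orders, and private capacity,'' arXiv:2610.03706 (2026).
\bibitem{IKLS} Y. Ishai, A. Korb, P. Lou and A. Sahai, ``Beyond the Csisz\'ar--K\"orner bound: best-possible wiretap coding via obfuscation,'' in CRYPTO 2022.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, IEEE Trans. Inf. Theory \textbf{24}, 339 (1978).
\bibitem{Maurer} U. Maurer, J. Cryptology \textbf{5}, 53 (1992).
\bibitem{Vadhan} S. Vadhan, J. Cryptology \textbf{17}, 43 (2004).
\bibitem{CM} C. Cachin and U. Maurer, ``Unconditional security against memory-bounded adversaries,'' in CRYPTO 1997.
\bibitem{DQW} Y. Dodis, W. Quach and D. Wichs, ``Speak much, remember little,'' in EUROCRYPT 2023.
\bibitem{BDS} F. Buscemi, N. Datta and S. Strelchuk, J. Math. Phys. \textbf{55}, 092202 (2014).
\bibitem{Kilian} J. Kilian, ``Founding cryptography on oblivious transfer,'' in STOC 1988.
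\bibitem{GZ} J. Guan and M. Zhandry, ``Disappearing cryptography in the bounded storage model,'' in TCC 2021.
\bibitem{BS} M. Barhoush and L. Salvail, ``Powerful primitives in the bounded quantum storage model,'' arXiv:2302.05724 (2023).
\bibitem{BDHM} K. Br\'adler, N. Dutil, P. Hayden and A. Muhammad, J. Math. Phys. \textbf{51}, 072201 (2010).
\bibitem{KRS} R. K\"onig, R. Renner and C. Schaffner, IEEE Trans. Inf. Theory \textbf{55}, 4337 (2009).
\bibitem{Holevo} A. S. Holevo, IEEE Trans. Inf. Theory \textbf{44}, 269 (1998).
\bibitem{SW} B. Schumacher and M. D. Westmoreland, Phys. Rev. A \textbf{56}, 131 (1997).
\bibitem{Hayashi} M. Hayashi, Phys. Rev. A \textbf{76}, 062301 (2007).
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).
\bibitem{MMG} M. McKague, M. Mosca and N. Gisin, Phys. Rev. Lett. \textbf{102}, 020505 (2009).
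\bibitem{Lieb} E. H. Lieb, Adv. Math. \textbf{11}, 267 (1973).
\bibitem{MCL} T. Moroder, M. Curty and N. L\"utkenhaus, Phys. Rev. A \textbf{74}, 052301 (2006).
\bibitem{TSSR} M. Tomamichel, C. Schaffner, A. Smith and R. Renner, IEEE Trans. Inf. Theory \textbf{57}, 5524 (2011).
\bibitem{Winter} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{Bruss} D. Bru{\ss}, D. P. DiVincenzo, A. Ekert, C. A. Fuchs, C. Macchiavello and J. A. Smolin, Phys. Rev. A \textbf{57}, 2368 (1998).
\bibitem{DFSS} I. Damg{\aa}rd, S. Fehr, L. Salvail and C. Schaffner, ``Cryptography in the bounded quantum-storage model,'' in FOCS 2005.
\end{thebibliography}

\end{document}
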